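\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gap}{Gap}

\title{RIPPA: An Optimal Method for Bilinear Saddle Point Problems\\ with Semidefinite or Sectorial Coupling}
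\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the problem $\min_x\max_y g(x)+x^\top Ay-h(y)$, with $g,h$ smooth and strongly convex, becomes easier when $A$ is symmetric positive semidefinite. Let $\kappa$ be the larger of the condition numbers $\kappa_x,\kappa_y$, and let $\chi=\norm{A}/\sqrt{\mu_x\mu_y}$. For general $A$ the first-order complexity is known to be $\Theta((\sqrt\kappa+\chi)\log(1/\eps))$. We prove that for semidefinite $A$ it is
\[
\Theta\big((\sqrt\kappa+\kappa^{1/4}\sqrt{\chi})\log(1/\eps)\big).
\]
When $g$, $h$ and the coupling share one smoothness constant, the coefficient is $\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}$, the expression that appeared as an overhead in the DIPPA method of Xie, Han and Zhang. Without strong convexity, the optimal rate after $N$ queries improves from $1/N$ to $1/N^{4/3}$. We also determine the complexity for nonsymmetric couplings with numerical range in a sector, including the dependence on the angle. The upper and lower bounds match up to absolute constants, and the lower bounds hold for all randomized algorithms.
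\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point problem with a square coupling matrix,
\begin{align}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^n} f(x,y)= g(x)+\inner{x}{Ay}-h(y).
\end{align}
In several applications $A$ is symmetric positive semidefinite. It is a graph Laplacian in consensus problems \cite{scaman} and a stiffness matrix in elliptic optimal control \cite{bbcw,pearson}. In on-policy evaluation \cite{du}, the population coupling matrix is semidefinite if the Markov chain is reversible, and its numerical range always lies in a sector determined by the discount factor.

Let $g$ and $h$ have smoothness constants $L_x,L_y$ and strong convexity constants $\mu_x,\mu_y$, and let $\norm A\le L_A$. Put
\[
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa=\max\{\kappa_x,\kappa_y\},\qquad \chi=\frac{L_A}{\sqrt{\mu_x\mu_y}}.
\]
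Using only gradients and matrix-vector products, the method DIPPA of Xie, Han and Zhang \cite{dippa} solves (\ref{prob}) with
\begin{align}\label{eq:dippa}
\tilde\gO\Big(\Big(\chi+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}\Big)\log\frac1\eps\Big)
\end{align}
queries. Later methods \cite{kgr,tho,jst} replaced the fourth root by $\sqrt\kappa$ and so reached the lower bound of \cite{ibrahim,zhz}. For general $A$, the term $\chi$ cannot be improved even by randomized algorithms with unrestricted queries \cite{podlipnova}.

Semidefiniteness may seem irrelevant here, since a rotation of $y$ makes any square $A$ semidefinite. The structure of DIPPA suggests otherwise. It confines the difficulty of the coupling to about $\sqrt\kappa$ linear systems with matrix $\left[\begin{smallmatrix}I&\alpha A\\-\alpha A^\top&I\end{smallmatrix}\right]$, where $\alpha L_A=\chi/\sqrt\kappa$ in the balanced case. If $A$ is semidefinite, then taking the difference and the sum of the two block rows gives a matrix that is dominated by its symmetric part. The system can then be solved in about $\sqrt{\alpha L_A}$ products instead of $\alpha L_A$. This step adds vectors of the $x$-space to vectors of the $y$-space, which the usual span model forbids.

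We determine how much can be gained in this way. We measure the asymmetry of $A$ by its sector constant $s\ge1$ (Definition \ref{def:sector}), where $s=1$ means symmetric positive semidefinite. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for $\kappa\ge2$ and small $\eps$, the complexity of (\ref{prob}) is
\begin{align}\label{eq:main}
\Theta\Big(\gC\log\frac1\eps\Big),\qquad \gC=\sqrt\kappa+\min\big\{\chi,\ s\,\kappa^{1/4}\sqrt\chi\big\}.
\end{align}
The upper bound is attained by a Rotated Inexact Proximal Point Algorithm (RIPPA). It improves on the bound $\sqrt\kappa+\chi$ whenever $\chi\gg s^2\sqrt\kappa$. For semidefinite $A$ we obtain three further conclusions.
\begin{itemize}
\item If $L_x=L_y=L_A$, then $\gC$ has order $\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}$. So on this class it is the first term of (\ref{eq:dippa}) that can be removed, and the second term is the true complexity. In the balanced case it equals $\kappa^{3/4}$, against $\kappa$ for general couplings.
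\item For merely convex $g,h$, the optimal rate for the restricted duality gap is $N^{-4/3}$. For general couplings it is $N^{-1}$ \cite{ouyang}.
\item Algorithms that keep $x$ and $y$ in separate spans still need $\Omega((\sqrt\kappa+\chi)\log(1/\eps))$ queries. The span assumption thus costs a polynomial factor on this class.
\end{itemize}
Our results concern unconstrained problems, and the lower bounds use instances of large dimension. We have not optimized the absolute constants.

Section \ref{sec:prelim} fixes the model and Section \ref{sec:related} discusses earlier work. Section \ref{sec:components} describes two polynomial solvers, from which Section \ref{sec:method} builds RIPPA. Section \ref{sec:lower} states the lower bounds and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\sym M=(M+M^\top)/2$, and $\norm{v}_H^2=\inner{v}{Hv}$ for $H\succeq0$. A function $\varphi$ is $L$-smooth if $\nabla\varphi$ is $L$-Lipschitz, and $\mu$-strongly convex if $\varphi-\frac\mu2\norm{\cdot}^2$ is convex. The symbols $\gO,\Omega,\Theta$ hide only absolute constants.

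\begin{definition}\label{def:sector}
Let $s\ge1$. A real square matrix $M$ is $s$-sectorial if $H=\sym M\succeq0$ and
\[
|\inner{u}{Mv}|\le s\norm{u}_H\norm{v}_H\qquad\text{for all }u,v.
\]
\end{definition}
This is the classical sector condition (see \cite{kato}). It says that the numerical range of $M$ lies in $\{|\arg\zeta|\le\vartheta\}$, where $s=1/\cos\vartheta$. We use only the following elementary properties.

\begin{lemma}\label{lem:closure}
The $s$-sectorial matrices include all symmetric positive semidefinite matrices, and all $M$ with $\sym M\succeq\lambda I$ and $\norm M\le s\lambda$ for some $\lambda>0$. They are closed under transposition, nonnegative multiples, sums, direct sums, and $M\mapsto C^\top MC$ for rectangular $C$.
\end{lemma}

For $z=(x,y)$ put
\[
\Phi(z)=g(x)+h(y),\qquad S=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix}.
\]
A saddle point $z^*$ is a solution of $\nabla\Phi(z^*)+Sz^*=0$. For $u=(x',y')$ define
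\[
\Gap(z,u)=f(x,y')-f(x',y)=\Phi(z)-\Phi(u)+\inner{z}{Su}.
\]
Since $S$ is skew-symmetric, $\inner{z}{Sz^*}=-\inner{\nabla\Phi(z^*)}{z-z^*}$. Hence, if $\Phi$ is $\mu$-strongly convex,
\begin{align}\label{eq:gap}
\Gap(z,z^*)\ge\frac\mu2\norm{z-z^*}^2.
\end{align}

\begin{definition}
Let $\norm{z}_\mu^2=\mu_x\norm x^2+\mu_y\norm y^2$. Given an initial point $z_0$, we call $\hat z$ an $\eps$-saddle point if $\norm{\hat z-z^*}_\mu\le\eps\norm{z_0-z^*}_\mu$.
\end{definition}

In the \emph{normalized variables} $(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$ this norm is Euclidean, $\Phi$ is $1$-strongly convex and $\kappa$-smooth, and the coupling matrix is $A/\sqrt{\mu_x\mu_y}$. That matrix has norm at most $\chi$ and the same sector constant as $A$.

We use the oracle of \cite{dippa}:
\begin{align}\label{eq:oracle}
(x,y)\ \longmapsto\ \big(\nabla g(x),\ \nabla h(y),\ Ay,\ A^\top x\big).
\end{align}
An \emph{algorithm} knows $L_x,L_y,\mu_x,\mu_y,L_A,s$. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed. An algorithm started at the origin is \emph{separated} if its queries $(x_k,y_k)$, $0\le k<N$, and its output $(x_N,y_N)$ satisfy
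\[
x_k\in\spn\{\nabla g(x_i),Ay_i: i<k\},\qquad y_k\in\spn\{\nabla h(y_i),A^\top x_i: i<k\}.
\]
Assumptions of this kind are made in \cite{dippa,kb}, among others.

\section{Related Work}\label{sec:related}
Chambolle and Pock \cite{cp} obtained linear dependence on $\chi$ using proximal operators of $g$ and $h$. With gradients only, the bounds of \cite{ljj,wangli,dippa} were followed by the optimal methods of \cite{kgr,tho,jst}. Kovalev and Borodich \cite{kb} separated the counts of $\nabla g$, $\nabla h$ and matrix products. Podlipnova et al.\ \cite{podlipnova} extended this to nonlinear couplings and randomized lower bounds. An exponent $3/4$ occurs in their work too, as a cost of nonlinearity. Shugart and Altschuler \cite{shugart} gained a constant factor on quadratic problems by treating $x$ and $y$ asymmetrically, within the separated model. All these upper bounds grow at least linearly in $\chi$; see Table \ref{tab}.

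Semidefinite off-diagonal blocks have long been exploited in numerical linear algebra. The methods of \cite{axelsson,bbc,bbcw,pearson}, which include modifications of the Hermitian and skew-Hermitian splitting \cite{bgn} behind DIPPA, reduce certain block systems to positive definite ones. In our notation they treat quadratic $g,h$ with proportional Hessians. Our rotation is the real form of multiplying a complex symmetric system by a complex scalar, an idea from that literature. Preconditioning by the symmetric part goes back to \cite{concus,widlund}, and the normal equations we use appear in \cite{ghoussoub}. Our lower bound shows that the cost $\sqrt{\kappa+\chi}$ of a positive definite solve is unattainable for unrelated Hessians. For the matrix-vector complexity of linear systems, with and without transposes, see \cite{dem,angle}.

Our outer loop combines accelerated mirror-prox \cite{clo} with the relative error criterion of Solodov and Svaiter \cite{solodov}, in the spirit of sliding \cite{lanouyang}. The geometric sequence of shifts in our inner solver resembles a multigrid cycle and recursive regularization \cite{allenzhu}. Our hard instance follows the idea of Scaman et al.\ \cite{scaman}, also used in \cite{salim}, of delaying each step of Nesterov's chain \cite{nesterov} by a path graph. We adapt it to a finite penalty in place of an exact constraint, and we use a nonnormal block to capture the dependence on $s$. To handle randomized algorithms we reveal a random rotation gradually, as in \cite{lu,chewi,dem}.

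\begin{table}[t]
\caption{Queries to oracle (\ref{eq:oracle}), with the factor $\log(1/\eps)$ omitted. The last column is the order when $L_x=L_y=L_A$ and $\mu_x=\mu_y$.}\label{tab}
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
References & Coupling & Complexity & Balanced\\
\hline
DIPPA \cite{dippa} & arbitrary & $\tilde\gO\big(\chi+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}\big)$ & $\kappa$\\
\hline
\cite{kgr,tho,jst,kb,podlipnova} & arbitrary & $\gO(\sqrt\kappa+\chi)$ & $\kappa$\\
\hline
\cite{ibrahim,zhz,podlipnova} & arbitrary & $\Omega(\sqrt\kappa+\chi)$ & $\kappa$\\
\hline
Theorems \ref{thm:upper}, \ref{thm:lower} & semidefinite & $\Theta(\sqrt\kappa+\kappa^{1/4}\sqrt\chi)$ & $\kappa^{3/4}$\\
\hline
Theorems \ref{thm:upper}, \ref{thm:lower} & $s$-sectorial & $\Theta(\sqrt\kappa+\min\{\chi,s\kappa^{1/4}\sqrt\chi\})$ & $\min\{\kappa,s\kappa^{3/4}\}$\\
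\hline
\end{tabular}
\end{center}
\end{table}

\section{Algorithm Components}\label{sec:components}
We need two standard tools for linear systems. Both are proved in Appendix \ref{app:tech} in the form used here.

\subsection{Chebyshev Iteration}
Let $T_j$ be the Chebyshev polynomial of degree $j$. For $k\ge1$ and $\beta>0$, define a polynomial $\psi_{k,\beta}$ of degree $k-1$ by
\begin{align}\label{eq:psi}
t\big(1-t^2\psi_{k,\beta}(t^2)\big)=\frac{(-1)^k\beta}{2k+1}\,T_{2k+1}(t/\beta).
\end{align}
This is possible because the right side is odd and has derivative $1$ at $t=0$.

\begin{lemma}\label{lem:cheb}
(i) If $\norm B\le\beta$, then $\norm{B-B\,\psi_{k,\beta}(B^\top B)B^\top B}\le\beta/(2k+1)$.

(ii) If $0\prec\lambda I\preceq H\preceq\Lambda I$ and $k\ge\sqrt{\Lambda/\lambda}$, then $\frac12H^{-1}\preceq\psi_{k,\sqrt\Lambda}(H)\preceq\frac32H^{-1}$.
\end{lemma}

\subsection{Preconditioning by the Symmetric Part}
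Let $M$ be $\sigma$-sectorial with $H=\sym M$ and $0\prec\lambda I\preceq H\preceq\Lambda I$. For $0<\delta\le1$ put $k_1=\lceil\sqrt{\Lambda/\lambda}\,\rceil$, $k_2=\lceil2\sigma/\delta\rceil$, and
\[
P=\psi_{k_1,\sqrt\Lambda}(H),\qquad Q(M;\sigma,\lambda,\Lambda,\delta)=\psi_{k_2,3\sigma/2}(PM^\top PM)\,PM^\top P.
\]

\begin{lemma}\label{lem:block}
The matrix $Q=Q(M;\sigma,\lambda,\Lambda,\delta)$ can be applied to a vector with $\gO(\sigma\delta^{-1}\sqrt{\Lambda/\lambda})$ products by $M$ and $M^\top$. For all $u,v$,
\begin{gather}
|\inner{u}{M(I-QM)v}|\le\delta\norm u_H\norm v_H,\label{eq:block1}\\
\norm{(I-QM)v}_H\le\delta\norm v_H,\qquad \norm{(I-Q^\top M^\top)u}_H\le\delta\norm u_H.\label{eq:block2}
\end{gather}
\end{lemma}

\section{Methodology}\label{sec:method}
We first give a fast inexact proximal step for the coupling term. We then place it in an accelerated outer loop for convex $g,h$, and finally restart that loop in the strongly convex case. Throughout, $A$ is $s$-sectorial and $\norm A\le L_A$.

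\subsection{The Rotated Proximal Step}
A proximal step of length $\eta$ on $\inner{x}{Ay}$ is a linear system $(I+\eta S)d=b$. We multiply it by
\[
W=\begin{bmatrix}I&-I\\I&I\end{bmatrix},
\]
which is $\sqrt2$ times a rotation. This is the only place where $x$ and $y$ are mixed.

\begin{lemma}\label{lem:rot}
For $\eta>0$, the matrix $M=W(I+\eta S)$ is $2s$-sectorial and $I\preceq\sym M\preceq(1+\eta L_A)I$.
\end{lemma}
\begin{proof}
Let $\bar A=\sym A$. We have
\[
WS=\begin{bmatrix}A^\top&A\\-A^\top&A\end{bmatrix},\qquad \sym(WS)=\diag(\bar A,\bar A),\qquad \sym W=I,
\]
which gives the bounds on $\sym M$. For $u=(u_1,u_2)$ and $v=(v_1,v_2)$, the sector condition applied to each block yields
\[
|\inner{u}{WSv}|\le s(\norm{u_1}_{\bar A}+\norm{u_2}_{\bar A})(\norm{v_1}_{\bar A}+\norm{v_2}_{\bar A})\le2s\norm u_{\sym(WS)}\norm v_{\sym(WS)}.
\]
By Lemma \ref{lem:closure}, $W$ is $\sqrt2$-sectorial, and so $W+\eta WS$ is $2s$-sectorial.
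\end{proof}

Lemma \ref{lem:block} now applies, but it controls errors in the norm of $\sym M$. The outer loop needs a Euclidean residual that is small compared with the solution. Converting between these norms directly would cost a logarithmic factor. Algorithm \ref{algo:cycle} avoids that factor by solving a sequence of cheaper, shifted systems before and after the main solve.

\begin{algorithm}[ht]
\caption{Cycle$(M,c,\sigma,\Lambda)$}\label{algo:cycle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $\sigma$-sectorial matrix $M$ with $I\preceq\sym M\preceq\Lambda I$, and a vector $c$.
\STATE \textbf{Initialize:} $d=0$, $J=\lceil\log_2\Lambda\rceil$, $Q_0=Q(M;\sigma,1,\Lambda,\frac1{12})$, and
\[
Q_j=Q\big(M+2^jI;\ \sigma,\ 2^j,\ \Lambda+2^j,\ \tfrac1{20j^2}\big)\quad\text{for }1\le j\le J.
\]
\FOR{$j=J,\dots,1,0,1,\dots,J$}
\STATE $d\leftarrow d+Q_j(c-Md)$.
\ENDFOR
\STATE \textbf{Output:} $d$.
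\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cycle}
Algorithm \ref{algo:cycle} uses $\gO(\sigma\sqrt\Lambda)$ products by $M$ and $M^\top$, and its output satisfies $\norm{Md-c}\le\frac13\norm{M^{-1}c}$.
\end{thm}

The proof is in Appendix \ref{app:cycle}. It gives the proximal step that we need.

\begin{corollary}\label{cor:prox}
Given $\eta>0$ and $b$, one can compute $d$ with
\begin{align}\label{eq:rel}
\norm{(I+\eta S)d-b}\le\tfrac12\norm d
\end{align}
using $\gO(1+\min\{\eta L_A,s\sqrt{\eta L_A}\})$ products by $S$.
\end{corollary}
\begin{proof}
Put $B=I+\eta S$, $\Lambda=1+\eta L_A$ and $d^*=B^{-1}b$. Take
\[
d=\begin{cases}\psi_{\lceil2\Lambda\rceil,\Lambda}(B^\top B)B^\top b,&\Lambda\le s^2,\\ \mathrm{Cycle}(WB,Wb,2s,\Lambda),&\Lambda>s^2.\end{cases}
\]
Then $\norm{Bd-b}\le\frac13\norm{d^*}$. In the first case this follows from Lemma \ref{lem:cheb}(i). In the second it follows from Lemma \ref{lem:rot}, Theorem \ref{thm:cycle} and $\norm{Wv}\ge\norm v$. Since $\norm{Bv}\ge\norm v$, we get $\norm{d-d^*}\le\frac13\norm{d^*}$. Hence $\norm{d^*}\le\frac32\norm d$, which proves (\ref{eq:rel}). As $S^\top=-S$, the cost is $\gO(\min\{\Lambda,s\sqrt\Lambda\})$ products by $S$. Finally, $\Lambda\le2\max\{1,\eta L_A\}$.
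\end{proof}

\subsection{RIPPA for Convex-Concave Cases}
Each iteration of Algorithm \ref{algo:rippa} linearizes $\Phi$, takes an inexact proximal step on the coupling, and corrects it by an extragradient step.

\begin{algorithm}[ht]
\caption{RIPPA}\label{algo:rippa}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $z_0$, smoothness constant $L$ of $\Phi$, bounds $L_A,s$, iteration count $K$.
\STATE \textbf{Initialize:} $v_0=z_0$, $\theta_k=2/(k+1)$, $\eta_k=k/(4L)$.
\FOR{$k=1,\dots,K$}
\STATE $w_k=(1-\theta_k)v_{k-1}+\theta_kz_{k-1}$.
\STATE $b_k=-\eta_k(\nabla\Phi(w_k)+Sz_{k-1})$.
\STATE Compute $d_k$ satisfying (\ref{eq:rel}) for $(\eta_k,b_k)$ by Corollary \ref{cor:prox}.
\STATE $z_k=z_{k-1}+b_k-\eta_kSd_k$ and $v_k=w_k+\theta_kd_k$.
\ENDFOR
\STATE \textbf{Output:} $v_K$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:outer}
If $g$ and $h$ are convex and $L$-smooth, then for every $u$,
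\[
\Gap(v_K,u)\le\frac{4L\norm{z_0-u}^2}{K(K+1)}.
\]
\end{thm}

The proof is in Appendix \ref{app:outer}.

\subsection{Restarted RIPPA for Strongly Convex Cases}
In the normalized variables, one restart scheme covers both balanced and unbalanced problems.

\begin{thm}\label{thm:upper}
Let $A$ be $s$-sectorial and $0<\eps\le1/2$. In the normalized variables, run Algorithm \ref{algo:rippa} $\lceil\log_2(1/\eps)\rceil$ times with $L=\kappa$ and $K=\lceil6\sqrt\kappa\rceil$, starting each run at the previous output. The result is an $\eps$-saddle point. The number of queries to oracle (\ref{eq:oracle}) is
\[
\gO\Big(\big(\sqrt\kappa+\min\{\chi,\ s\kappa^{1/4}\sqrt\chi\}\big)\log\frac1\eps\Big),
\]
and only $\gO(\sqrt\kappa\log(1/\eps))$ of them use the gradients of $g$ and $h$.
\end{thm}
\begin{proof}
By (\ref{eq:gap}) and Theorem \ref{thm:outer}, one run gives
\[
\norm{v_K-z^*}^2\le\frac{8\kappa}{K^2}\norm{z_0-z^*}^2\le\frac14\norm{z_0-z^*}^2.
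\]
It uses $K\le7\sqrt\kappa$ gradients, and its steps satisfy $\eta_k\le2/\sqrt\kappa$. A product by $S$ is one query, and $\norm S\le\chi$. By Corollary \ref{cor:prox}, the run costs
\[
\gO\Big(\sqrt\kappa\,\Big(1+\min\Big\{\frac{\chi}{\sqrt\kappa},\ \frac{s\sqrt\chi}{\kappa^{1/4}}\Big\}\Big)\Big)=\gO(\gC).\qedhere
\]
\end{proof}

\begin{remark}
The same complexity is attainable if $A=A'+E$, where $A'$ is $s$-sectorial, $\norm E\le\frac18\sqrt{\kappa\mu_x\mu_y}$, and the decomposition is unknown. In the normalized variables, write $S=S'+S_E$ accordingly, so that $\eta_k\norm{S_E}\le\frac14$. The matrix $W(I+\eta_kS_E)$ has norm at most $2$ and symmetric part at least $I/2$, so it is $4$-sectorial. Adding $\eta_kWS'$ shows that $2W(I+\eta_kS)$ is $4s$-sectorial, with symmetric part between $I$ and $2(1+\eta_k\chi)I$. It suffices to run Algorithm \ref{algo:cycle} on this matrix with $c=2Wb_k$.
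\end{remark}

\section{Lower Bounds}\label{sec:lower}
Fix $L_x\ge\mu_x>0$, $L_y\ge\mu_y>0$ and $L_A\ge0$ with $\kappa\ge2$, and let $z_0=0$.

\begin{thm}\label{thm:lower}
For all $s\ge1$, $R>0$ and $N\ge0$, there is a distribution over instances of (\ref{prob}) with these constants, with quadratic $g,h$, $s$-sectorial $A$ and $\norm{z^*}_\mu=R$, that has the following property. The output $\hat z$ of any algorithm making at most $N$ queries satisfies
\[
\norm{\hat z-z^*}_\mu\ge\frac{R}{150}\exp\Big(-\frac{864N}{\gC}\Big)
\]
with probability at least $9/10$. For $s=1$ the matrices $A$ are symmetric positive semidefinite.
\end{thm}

Thus, for $\eps\le10^{-3}$, an algorithm that finds an $\eps$-saddle point with probability at least $1/2$ on every instance needs $\Omega(\gC\log(1/\eps))$ queries. This proves (\ref{eq:main}).

The instance is a chain of cells. The matrix $A$ acts within cells, and $g$ links each cell to the next. The solution decays by a constant factor over about $\sqrt\kappa$ cells, and crossing one cell takes $\Omega(\gC/\sqrt\kappa)$ queries. Appendix \ref{app:lower} gives the details. The same chain shows that mixing $x$ and $y$ is necessary for any gain.

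\begin{thm}\label{thm:sep}
For every $N\ge0$ there is an instance with the given constants, with symmetric positive semidefinite $A$ and $z^*\neq0$, on which every separated algorithm making $N$ queries has
\[
\norm{\hat z-z^*}_\mu\ge\frac{\norm{z^*}_\mu}{150}\exp\Big(-\frac{864N}{\sqrt\kappa+\chi}\Big).
\]
\end{thm}

We finish with the two special cases announced in the Introduction.

\begin{corollary}\label{cor:special}
Consider instances with $L$-smooth $g,h$ and symmetric $A$ with $0\preceq A\preceq LI$.

(i) In the strongly convex case, with $\kappa\ge2$ and $\eps\le10^{-3}$, the complexity of finding an $\eps$-saddle point is $\Theta\big(\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}\,\log(1/\eps)\big)$.

(ii) Suppose that $g,h$ are only convex and that some saddle point has norm at most $R$. For $N$ above an absolute constant, the best guarantee on $\max_{\norm u\le R}\Gap(\hat z,u)$ after $N$ queries is $\Theta(LR^2/N^{4/3})$.
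\end{corollary}
\begin{proof}
(i) Here $\chi=\sqrt{\kappa_x\kappa_y}\ge\sqrt\kappa$, so $\sqrt\kappa\le\kappa^{1/4}\sqrt\chi\le\chi$. Hence $\gC=\Theta((\kappa\,\kappa_x\kappa_y)^{1/4})$.

(ii) In Algorithm \ref{algo:rippa} we have $\eta_kL\le K/4$, so $K$ iterations cost $\gO(K^{3/2})$ queries. Theorem \ref{thm:outer} then gives the upper bound. For the lower bound take $\kappa=(864N)^{4/3}$ and $\mu_x=\mu_y=L/\kappa$, so that $\gC\ge\kappa^{3/4}=864N$. Theorem \ref{thm:lower} gives instances with $\norm{z^*}=R$ on which $\norm{\hat z-z^*}\ge R/(150e)$ with probability at least $9/10$. By (\ref{eq:gap}), $\Gap(\hat z,z^*)=\Omega(LR^2/\kappa)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants, the first-order complexity of bilinear saddle point problems with semidefinite or sectorial coupling. For strong semidefinite coupling, the coupling condition number $\chi$ is replaced by the geometric mean of $\chi$ and $\sqrt\kappa$. This gain is available only to methods that mix primal and dual vectors. Our method needs a bound on $s$, and it relies on the proximal step of the coupling being a linear system. We do not know which constraint sets allow a similar gain.

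\newpage
\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
For symmetric $M\succeq0$ the sector condition is the Cauchy--Schwarz inequality. If $H=\sym M\succeq\lambda I$ and $\norm M\le s\lambda$, then $|\inner{u}{Mv}|\le s\lambda\norm u\norm v\le s\norm u_H\norm v_H$. Transposes, multiples and congruences follow directly from the definition. For sums, use
\[
\norm u_{H_1}\norm v_{H_1}+\norm u_{H_2}\norm v_{H_2}\le\norm u_{H_1+H_2}\norm v_{H_1+H_2}.
\]
A direct sum is a sum of congruences.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cheb}]
On $[0,\beta]$ the right side of (\ref{eq:psi}) has absolute value at most $\beta/(2k+1)$. Part (i) follows from the singular value decomposition of $B$. For (ii), each eigenvalue $t^2\in[\lambda,\Lambda]$ of $H$ satisfies
\[
\big|1-t^2\psi_{k,\sqrt\Lambda}(t^2)\big|\le\frac{\sqrt{\Lambda/\lambda}}{2k+1}\le\frac12.\qedhere
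\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Applying $Q$ takes $\gO(k_1k_2)$ products. Lemma \ref{lem:cheb}(ii) gives $P\succ0$, $P^{1/2}HP^{1/2}\preceq\frac32I$ and $P^{-1}\preceq2H$. Put $B=P^{1/2}MP^{1/2}$. By the sector condition, $\norm B\le3\sigma/2$. With $\psi=\psi_{k_2,3\sigma/2}$ we have $Q=P^{1/2}\psi(B^\top B)B^\top P^{1/2}$, and therefore
\[
M(I-QM)=P^{-1/2}\big(B-B\,\psi(B^\top B)B^\top B\big)P^{-1/2}.
\]
Lemma \ref{lem:cheb}(i) now gives
\[
|\inner{u}{M(I-QM)v}|\le\frac{3\sigma/2}{2k_2+1}\norm u_{P^{-1}}\norm v_{P^{-1}}\le\frac{3\sigma}{2k_2+1}\norm u_H\norm v_H,
\]
which implies (\ref{eq:block1}). For $w=(I-QM)v$ we get $\norm w_H^2=\inner{w}{M(I-QM)v}\le\delta\norm w_H\norm v_H$. For $w=(I-Q^\top M^\top)u$ we get $\norm w_H^2=\inner{u}{M(I-QM)w}\le\delta\norm u_H\norm w_H$. This proves (\ref{eq:block2}).
\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
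\begin{proof}
Let $H=\sym M$. For $1\le j\le J$ put $M_j=M+2^jI$ and $\delta_j=1/(20j^2)$. Each $M_j$ is $\sigma$-sectorial by Lemma \ref{lem:closure}, and $\Lambda+2^j\le3\Lambda$. By Lemma \ref{lem:block}, the total number of products is
\[
\gO\Big(\sigma\sqrt\Lambda\,\Big(1+\sum_{j\ge1}j^22^{-j/2}\Big)\Big)=\gO(\sigma\sqrt\Lambda).
\]

For $0\le j\le J$ define the norm $|v|_j=(\norm v^2+2^{-j}\norm v_H^2)^{1/2}$. For $j\ge1$ it is a multiple of $\norm{v}_{\sym M_j}$. Moreover,
\[
|v|_j\le|v|_{j-1}\le\sqrt2\,|v|_j,\qquad |v|_J\le\sqrt2\norm v,\qquad\norm v_H\le|v|_0.
\]
Put $E_j=I-Q_jM$ and $E_j'=I-Q_j^\top M^\top$.

Fix $j\ge1$ and $v$, and let $v^+=2^jM_j^{-1}v$. Expanding the square of $v=v^++2^{-j}Mv^+$ gives
\[
|v^+|_{j-1}^2=\norm{v^+}^2+2\cdot2^{-j}\inner{v^+}{Mv^+}\le\norm v^2\le|v|_j^2.
\]
In particular $|v-v^+|_j\le2|v|_j$. Since $M_j(v-v^+)=Mv$, we have
\[
E_jv=v^++(I-Q_jM_j)(v-v^+).
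\]
Applying (\ref{eq:block2}) to $M_j$ yields
\[
|E_jv|_{j-1}\le|v|_j+\sqrt2\,\delta_j|v-v^+|_j\le(1+3\delta_j)|v|_j.
\]
The same argument with $M^\top$ and $Q_j^\top$ gives the same bound for $E_j'$. Since $\prod_{j\ge1}(1+3\delta_j)\le e^{\pi^2/40}<\sqrt2$, we conclude that
\begin{align}\label{eq:smooth}
\norm{E_1\cdots E_Jv}_H\le2\norm v,\qquad\norm{E_1'\cdots E_J'u}_H\le2\norm u.
\end{align}

Let $d^*=M^{-1}c$. The update with index $j$ multiplies $d^*-d$ by $E_j$, so the output satisfies
\[
d^*-d=E_J\cdots E_1E_0E_1\cdots E_J\,d^*.
\]
Note that $ME_j=(E_j')^\top M$. By (\ref{eq:block1}) for $Q_0$ and (\ref{eq:smooth}), every $u$ satisfies
\[
|\inner{u}{c-Md}|=\big|\inner{E_1'\cdots E_J'u}{ME_0\,E_1\cdots E_Jd^*}\big|\le\frac1{12}\cdot2\norm u\cdot2\norm{d^*}.
\]
Hence $\norm{Md-c}\le\frac13\norm{d^*}$.
\end{proof}

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
\begin{proof}
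Put $\bar z_k=z_{k-1}+d_k$ and $G_k=\Gap(v_k,u)$. The updates and (\ref{eq:rel}) give
\[
v_k=(1-\theta_k)v_{k-1}+\theta_k\bar z_k,\qquad z_{k-1}-z_k=\eta_k(\nabla\Phi(w_k)+S\bar z_k),\qquad\norm{\bar z_k-z_k}\le\tfrac12\norm{d_k}.
\]
By smoothness and then convexity of $\Phi$,
\begin{align*}
\Phi(v_k)&\le\Phi(w_k)+\inner{\nabla\Phi(w_k)}{v_k-w_k}+\frac{L\theta_k^2}2\norm{d_k}^2\\
&\le(1-\theta_k)\Phi(v_{k-1})+\theta_k\Phi(u)+\theta_k\inner{\nabla\Phi(w_k)}{\bar z_k-u}+\frac{L\theta_k^2}2\norm{d_k}^2.
\end{align*}
Skew-symmetry gives $\inner{\bar z_k}{Su}=\inner{S\bar z_k}{\bar z_k-u}$. Adding $\inner{v_k}{Su}-\Phi(u)$ to both sides, we obtain
\begin{align*}
G_k-(1-\theta_k)G_{k-1}&\le\frac{\theta_k}{\eta_k}\inner{z_{k-1}-z_k}{\bar z_k-u}+\frac{L\theta_k^2}2\norm{d_k}^2\\
&=\frac{\theta_k}{2\eta_k}\Big(\norm{z_{k-1}-u}^2-\norm{z_k-u}^2+\norm{\bar z_k-z_k}^2-(1-L\theta_k\eta_k)\norm{d_k}^2\Big).
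\end{align*}
Since $L\theta_k\eta_k\le1/2$, the last two terms have a nonpositive sum. Multiplying by $2\eta_k/\theta_k$ gives
\[
\frac{k(k+1)}{4L}G_k-\frac{(k-1)k}{4L}G_{k-1}\le\norm{z_{k-1}-u}^2-\norm{z_k-u}^2.
\]
Summing over $k=1,\dots,K$ completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:sep}}\label{app:lower}
We work in the normalized variables. Replacing $f(x,y)$ by $-f(-y,x)$ exchanges $\kappa_x$ with $\kappa_y$ and replaces $A$ by $A^\top$. It preserves the oracle model and the class of separated algorithms. We may therefore assume $\kappa_x=\kappa$. We always take $h(y)=\frac12\norm y^2$, which is admissible for every $\kappa_y\ge1$.

\subsection{One Cell}

\begin{lemma}\label{lem:cell}
There exist an integer $m\ge\gC/(144\sqrt\kappa)$, an $s$-sectorial matrix $A_0$ with $\norm{A_0}\le\chi$ (symmetric if $s=1$), and unit vectors $u_L,u_R$ with the following properties.

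(i) The coordinates can be given levels in $\{0,\dots,m\}$ so that each nonzero entry of $A_0$ joins coordinates whose levels differ by at most one. The vector $u_L$ is supported on level $0$, and $u_R$ is supported on levels $m-1$ and $m$.

(ii) With $\Gamma=(I+A_0A_0^\top)^{-1}$, we have $\inner{u_L}{\Gamma u_L}=\inner{u_R}{\Gamma u_R}=:p$, and $q:=\inner{u_L}{\Gamma u_R}$ satisfies
\[
q\ge\frac14,\qquad 0\le2(p-q)\le\frac1{16\kappa}.
\]
\end{lemma}
\begin{proof}
Put
\[
\nu=8\sqrt\kappa,\qquad X=\tfrac16\min\{\chi/\nu,\ s\sqrt{\chi/\nu}\},\qquad m=\max\{1,\lfloor X\rfloor\}.
\]
Then $m\ge(1+X)/3\ge\gC/(144\sqrt\kappa)$. If $X<1$, take a single coordinate of level $0$, with $A_0=0$ and $u_L=u_R=1$. Then $m=p=q=1$ and all claims hold.

Suppose $X\ge1$ and put $\ell=3m$. Then
\begin{align}\label{eq:ell}
\nu\le\chi/6,\qquad\nu\ell\le\chi/2,\qquad\nu\ell^2/s^2\le\chi/4.
\end{align}
Let $D\in\R^{(\ell-1)\times\ell}$ be the incidence matrix of a path, $(Dv)_i=v_{i+1}-v_i$. We have $\norm D\le2$, and the kernel of $D$ is spanned by the all-ones vector $\mathbf 1$. The smallest nonzero eigenvalue of $D^\top D$ is $4\sin^2(\pi/(2\ell))\ge4/\ell^2$.

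With $\tau=\sqrt{s^2-1}$, $a=\ell/(2s)$ and $C=\diag(aD,I_{\ell-1})$, define on $\R^\ell\times\R^{\ell-1}$
\[
A_0=\nu\begin{bmatrix}a^2D^\top D&\tau aD^\top\\-\tau aD&I\end{bmatrix}=\nu\,C^\top\begin{bmatrix}I&\tau I\\-\tau I&I\end{bmatrix}C.
\]
The middle factor has symmetric part $I$ and norm $s$, so $A_0$ is $s$-sectorial by Lemma \ref{lem:closure}. It is symmetric when $s=1$. By (\ref{eq:ell}) and $\tau a\le\ell/2$,
\[
\norm{A_0}\le\nu\max\{4a^2,1\}+2\nu\tau a\le\chi/4+\chi/2\le\chi.
\]

Let $u_L$ and $u_R$ be the normalized indicator vectors of the first $m$ and the last $m$ coordinates of the factor $\R^\ell$. Give the $i$th coordinate of either factor the level $\min\{\max\{i-m,0\},m\}$. Then (i) holds.

Consider the orthogonal map that reverses the coordinates in each factor and changes the sign of the second factor. It commutes with $A_0$ and exchanges $u_L$ with $u_R$. Hence the two expressions for $p$ agree.

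Now let $w=(w_1,0)$ with $w_1\perp\mathbf 1$. Define $v=(v_1,v_2)$ by
\[
v_1=\frac4{\nu\ell^2}(D^\top D)^\dagger w_1,\qquad v_2=\tau aDv_1,
\]
where $\dagger$ denotes the pseudoinverse. Since $a^2(1+\tau^2)=\ell^2/4$, we have $A_0v=w$. The eigenvalue bound gives $\norm{v_1}\le\norm w/\nu$ and $\norm{Dv_1}\le2\norm w/(\nu\ell)$, so $\norm{v_2}\le\norm w/\nu$. As $A_0^\top\Gamma A_0\preceq I$,
\begin{align}\label{eq:stiff}
\inner{w}{\Gamma w}\le\norm v^2\le\frac{\norm w^2}{32\kappa}.
\end{align}
Taking $w=u_L-u_R$, with $\norm w^2=2$, proves the bounds on $2(p-q)$.

The unit vector $o=\ell^{-1/2}(\mathbf 1,0)$ satisfies $A_0^\top o=0$, so $\Gamma o=o$. Write $u_L=o/\sqrt3+w_L$ and $u_R=o/\sqrt3+w_R$. The vectors $w_L,w_R$ are orthogonal to $o$, have norm at most one, and satisfy (\ref{eq:stiff}). Therefore
\[
q=\frac13+\inner{w_L}{\Gamma w_R}\ge\frac13-\frac1{32\kappa}\ge\frac14.\qedhere
\]
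\end{proof}

\subsection{The Chain}

\begin{lemma}\label{lem:chain}
For every $N\ge0$ and $R>0$ there is an instance with $g(x)=\frac12\inner{x}{Gx}-\inner cx$, $I\preceq G\preceq\kappa I$, an $s$-sectorial $A$ with $\norm A\le\chi$ (symmetric if $s=1$), and $\norm{z^*}=R$, together with subspaces $\gE_0\subseteq\gE_1\subseteq\cdots$, such that:

(i) $c\in\gE_0$, and each of $G,A,A^\top$ maps $\gE_t$ into $\gE_{t+1}$ for all $t$;

(ii) $\displaystyle\dist(z^*,\gE_N\times\gE_N)\ge\frac{\sqrt2\,R}{150}\exp(-864N/\gC)$.
\end{lemma}
\begin{proof}
Use the cell of Lemma \ref{lem:cell}, and let $\gamma=(\kappa-1)/4\ge\kappa/8$. Define $\rho=e^{-\omega}\in(0,1)$ and $\gamma'$ by
\begin{align}\label{eq:rho}
q\Big(\rho+\frac1\rho\Big)=2p+\frac1\gamma,\qquad\frac1{\gamma'}=\frac q\rho-p=\frac1\gamma+p-q\rho.
\end{align}
Since $p\ge q>0$, such a $\rho$ exists and $0<\gamma'\le\gamma$. Moreover,
\begin{align}\label{eq:omega}
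\omega^2\le\rho+\frac1\rho-2=\frac{2(p-q)+1/\gamma}q\le4\Big(\frac1{16\kappa}+\frac8\kappa\Big)\le\frac{36}\kappa.
\end{align}

Let $j=\lfloor N/m\rfloor+1$, and choose $K>j$ with $\rho^{2(K-j)}\le1/2$. Write $x=(x^1,\dots,x^K)$, with one block per cell. Take $A=\diag(A_0,\dots,A_0)$ and
\[
g(x)=\frac12\norm x^2-\inner{u_L}{x^1}+\frac\gamma2\sum_{k=1}^{K-1}\Big(\inner{u_R}{x^k}-\inner{u_L}{x^{k+1}}\Big)^2+\frac{\gamma'}2\inner{u_R}{x^K}^2.
\]
Its Hessian $G$ satisfies $I\preceq G\preceq(1+4\gamma)I=\kappa I$. Add $(k-1)m$ to the levels in cell $k$, and let $\gE_t$ be the span of the coordinates of level at most $t$. Then (i) follows from Lemma \ref{lem:cell}(i).

We claim that the saddle point is given by
\[
x^k=\rho^{k-1}\,\Gamma(u_L-\rho u_R),\qquad y^k=A_0^\top x^k.
\]
At this point $\inner{u_R}{x^k}=\rho^k(q/\rho-p)$ and $\inner{u_L}{x^{k+1}}=\rho^k(p-q\rho)$. By (\ref{eq:rho}),
\[
\gamma\Big(\inner{u_R}{x^k}-\inner{u_L}{x^{k+1}}\Big)=\rho^k\quad(k<K),\qquad\gamma'\inner{u_R}{x^K}=\rho^K.
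\]
Thus, for every $k$, the $k$th block of $\nabla g(x)+Ay$ is
\[
(I+A_0A_0^\top)x^k-\rho^{k-1}u_L+\rho^ku_R=0.
\]
Also $\nabla h(y)=A^\top x$, so the claim holds. The point is nonzero because $u_L\ne\rho u_R$.

All coordinates in the cells $k>j$ have level at least $jm>N$. The blocks of $z^*$ form a geometric sequence, so
\[
\frac{\dist(z^*,\gE_N\times\gE_N)^2}{\norm{z^*}^2}\ge\frac{\rho^{2j}-\rho^{2K}}{1-\rho^{2K}}\ge\frac{\rho^{2j}}2.
\]
By (\ref{eq:omega}), $\kappa\ge2$ and $m\sqrt\kappa\ge\gC/144$,
\[
\rho^j\ge\exp\Big(-\frac6{\sqrt2}-\frac{6N}{m\sqrt\kappa}\Big)\ge\frac1{75}\exp\Big(-\frac{864N}\gC\Big).
\]
Scaling the linear term of $g$ so that $\norm{z^*}=R$ gives (ii).
\end{proof}

\subsection{Randomized Algorithms}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $(G,A,c)$ from Lemma \ref{lem:chain}, acting on $\R^{n_0}$, with saddle point $z^*=(x^*,y^*)$. Put $n_1=20n_0(2N+2)$. On $\R^{n_0}\otimes\R^{n_1}$ define
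\[
\tilde G=G\otimes I,\qquad\tilde A=A\otimes I,\qquad\tilde c=c\otimes e_1.
\]
The random instance has data $(U\tilde GU^\top,U\tilde AU^\top,U\tilde c)$, where $U$ is a Haar orthogonal matrix. The same rotation acts on $x$ and $y$, so the coupling remains $s$-sectorial, and symmetric if $s=1$. The saddle point is $z_U^*=(U(x^*\otimes e_1),U(y^*\otimes e_1))$, and it has norm $R$. By conditioning on its seed and adding dummy queries, we may assume that the algorithm is deterministic and makes exactly $N$ queries.

We generate $U$ during the run. At each moment $U$ has been defined on a subspace $V$, initially $\{0\}$. We use two operations, each applied to a vector determined by the past.
\begin{itemize}
\item To evaluate $Uv$ with $v\notin V$, map the unit vector along the component of $v$ in $V^\perp$ to a uniformly random unit vector of $(UV)^\perp$. Then $V$ becomes $V+\spn\{v\}$.
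\item To evaluate $U^\top x$ with $x\notin UV$, take a fresh standard Gaussian vector $\xi$. Map its normalized projection onto $V^\perp$ to the unit vector along the component of $x$ in $(UV)^\perp$. Then $V$ becomes $V+\spn\{\xi\}$.
\end{itemize}
At the end, extend $U$ by a uniformly random isometry from $V^\perp$ to $(UV)^\perp$.

A uniformly random isometry can be sampled by drawing the image, or the preimage, of one prescribed unit vector uniformly and then drawing a uniform isometry between the orthogonal complements. By backward induction over the operations, the undefined part of $U$ is therefore uniform at every moment, conditionally on the past. In particular the completed $U$ is Haar distributed.

We first evaluate $U\tilde c$. To answer the $t$th query $(x,y)$, we evaluate $U^\top x$ and $U^\top y$, reserving Gaussian vectors $\xi_{2t-1}$ and $\xi_{2t}$ for these two operations. We then evaluate $U$ at $\tilde GU^\top x$, $\tilde AU^\top y$ and $\tilde A^\top U^\top x$. This determines the oracle's answer for the completed $U$. For the output $(\hat x,\hat y)$ we evaluate $U^\top\hat x$ and $U^\top\hat y$, reserving $\xi_{2N+1}$ and $\xi_{2N+2}$.

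Write $\xi_i=\sum_{r=1}^{n_0}e_r\otimes\xi_{ir}$, and let $Y\subseteq\R^{n_1}$ be the span of all the $\xi_{ir}$, whether or not $\xi_i$ was used. Put
\[
\gF_t=\gE_t\otimes\R^{n_1}+\R^{n_0}\otimes Y.
\]
The space $\gF_0$ contains $\tilde c$ and every $\xi_i$. Each of $\tilde G,\tilde A,\tilde A^\top$ maps $\gF_t$ into $\gF_{t+1}$. By induction, $V\subseteq\gF_t$ after $t$ queries, and so $U^\top\hat x,U^\top\hat y\in\gF_N$. Since $\gF_N^\perp=\gE_N^\perp\otimes Y^\perp$, projecting onto this subspace gives
\[
\norm{\hat z-z_U^*}\ge\dist(z^*,\gE_N\times\gE_N)\cdot\dist(e_1,Y).
\]

The law of $Y$ is rotation invariant and $\dim Y\le n_1/20$. Hence the projection of $e_1$ onto $Y$ has expected squared norm at most $1/20$. By Markov's inequality, $\dist(e_1,Y)\ge1/\sqrt2$ with probability at least $9/10$. Lemma \ref{lem:chain}(ii) completes the proof.
\end{proof}

\subsection{Separated Algorithms}

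\begin{proof}[Proof of Theorem \ref{thm:sep}]
Apply Lemma \ref{lem:chain} with $s=\max\{1,\sqrt\chi\}$, so that $\gC=\sqrt\kappa+\chi$. Take a polar decomposition $A=\hat AO$, with $\hat A$ symmetric positive semidefinite and $O$ orthogonal. Keep $g$ and $h$, and replace the coupling by $\hat A$, which has the same norm as $A$. Since $h$ is rotation invariant, the new saddle point is $(x^*,Oy^*)$.

We have $\hat Ay=AO^\top y$ and $\hat A^\top x=OA^\top x$. By Lemma \ref{lem:chain}(i) and induction on $k$, every separated algorithm has $x_k\in\gE_k$ and $y_k\in O\gE_k$. Its final error is therefore at least $\dist((x^*,y^*),\gE_N\times\gE_N)$, and Lemma \ref{lem:chain}(ii) gives the result.
\end{proof}

\end{document}
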